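\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\calU}{\mathcal{U}}\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}\newcommand{\Prob}{\mathbb{P}}
\newcommand{\inl}{\mathrm{in}}\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\sd}{sd}\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Bet}{Beta}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
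\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Beyond Coherence Pursuit: The Critical Number of Outliers in Robust Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many random outliers can be tolerated by coherence scores in robust Principal Component Analysis (PCA). Among $n$ unit vectors in $\mathbb{R}^m$, there are $n_1$ inliers distributed uniformly in an $r$-dimensional subspace, and the rest are uniform on the sphere. The guarantees of Rahmani and Atia for Coherence Pursuit (CoP) require $r^2<m$ and are at most quadratic in $n_1$. We give a non-iterative algorithm, based on one Gram matrix, that recovers the subspace exactly up to $n=n_1^{(1-o(1))\theta}$, where $\theta=\max\{2,(m-1)/(r-1)\}$. This holds whenever $n_1,m\to\infty$, $r\ge2$, and $r/m$ stays away from $1$. Above this exponent, no sum of functions of pairs of points separates inliers from outliers by a fixed fraction of its standard deviation. For functions of $k$ points, we show in both directions that the critical exponent is $\max\{2,(m-k+1)/(r-k+1)\}$. When $m=4r$ and $n_1=2r$, the algorithm tolerates on the order of $r^4/\log^5r$ outliers, whereas the earlier polynomial-time guarantees known to us allow $O(r)$. For CoP itself, we remove the condition $r^2<m$ and gain a factor of order $m$ in the number of outliers.
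\end{abstract}

\section{Introduction}
Principal Component Analysis (PCA) fits a subspace to data by least squares, so a few corrupted points can move its output far from the correct subspace. In the column-wise version of robust PCA, also called robust subspace recovery \cite{overview}, some columns of the data matrix lie in an unknown subspace and the others do not. For points in general position, exhaustive search finds an $r$-dimensional subspace as soon as it contains $r+1$ points, however many outliers there are. Its cost is exponential in $r$. The question is how many outliers a fast method can tolerate.

Rahmani and Atia \cite{cop} introduced Coherence Pursuit (CoP), which ranks the points by the norms of the columns of their Gram matrix. We show that the same matrix supports recovery with far more outliers than was known. We also find the point at which all scores built from small groups of points break down.

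\subsection{The inlier-outlier structure}
We use the model of the main theorems of \cite{cop}, which is a standard benchmark for the problem.

\begin{assumption}\label{as:model}
Let $1\le r<m$, $n_1>r$, $n_2\ge1$, and $n=n_1+n_2$. The data matrix is $\bD=[\bA\ \ \bB]\,\bT$. The subspace $\calU\subset\mathbb{R}^m$ is uniformly random of dimension $r$. Given $\calU$, the $n_1$ columns of $\bA$ (the inliers) are uniform on $\calU\cap\mathbb{S}^{m-1}$, the $n_2$ columns of $\bB$ (the outliers) are uniform on $\mathbb{S}^{m-1}$, the permutation matrix $\bT$ is uniform, and all of these are independent.
\end{assumption}

By symmetry, the recovery guarantees also hold for every fixed $\calU$ and $\bT$.

\subsection{Notation and definitions}
The normalized columns of $\bD$ are $\bx_1,\dots,\bx_n$, and they form the matrix $\bX$. The columns indexed by a set $S$ form $\bX_S$. The matrix $\bG$, with columns $\bg_i$, is $\bX^T\bX$ with its diagonal replaced by zeros. We write $I$ for the set of inlier indices and $\bP$ for the orthogonal projection onto $\calU$. Logarithms are natural, $\mathrm{B}(\cdot,\cdot)$ is the beta function, and $0<\delta<1$. For $2\le k\le r$, put
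\[
\kappa_k=\frac{m-k+1}{r-k+1},\qquad \theta_k=\max\{2,\kappa_k\}.
\]

\begin{definition}\label{def:coh}
The $\ell$-th coherence of $\bx_i$ is the $\ell$-th largest of the numbers $|\bx_i^T\bx_j|$, $j\ne i$. The $k$-wise coherence of $\bx_i$ is $1-\min\{d_S: i\in S,\ |S|=k\}$, where
\[
d_S=\max_{j\in S}\ \dist^2\big(\bx_j,\ \spn\{\bx_l: l\in S\setminus\{j\}\}\big).
\]
\end{definition}

Since $d_{\{i,j\}}=1-(\bx_i^T\bx_j)^2$, the $2$-wise coherence is the square of the first coherence.

\begin{definition}\label{def:score}
A score of order $k$ is a function $F(\bX)=\sum_{|S|\le k}\psi_S(\bX_S)$, where the $\psi_S$ are arbitrary bounded measurable functions. Its contrast is
\[
\mathcal{C}(F)=\frac{|\E_\inl F-\E_\out F|}{\sd_\inl F+\sd_\out F},
\]
with $0/0=0$. Here $\sd$ is the standard deviation, and the subscripts denote conditioning on $1\in I$ and on $1\notin I$.
\end{definition}

The CoP score $\|\bg_1\|_p^p$ has order $2$. The scores of order $k$ include all polynomials of degree $k$ in the data, and the number of $k$-sets $S\ni1$ with $d_S$ below a given level.

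\section{Related Work}
\noindent\textbf{Coherence Pursuit.} The main guarantees for CoP are Theorems 3 and 4 of \cite{cop}, and both need $r^2<m$. With the $\ell_1$-norm they need $n_2<n_1\sqrt{m/r}$, and with the $\ell_2$-norm they need $n_2\lesssim mn_1^2/(r^2\log(mn_2))$. The normalized variant of Rahmani and Li \cite{ncp} permits larger $r$, but still needs $n_2\lesssim mn_1^2/r^2$.

\smallskip\noindent\textbf{Subspaces of any dimension.} The algorithms of Hardt and Moitra \cite{hm} and Tyler's M-estimator \cite{tme,tme2} succeed when $n_2<n_1(m-r)/r$. Lifting to tensors of degree $j$ lowers the required inlier fraction to about $(r/m)^j$, at cost $m^{O(j)}$ \cite{bcpv}. Nonconvex methods tolerate any fixed fraction of outliers if the sample is large enough \cite{ggd}. In particular, Dual Principal Component Pursuit tolerates $n_2\lesssim n_1^2/(rm\log^2m)$ \cite{dpcp}.

\smallskip\noindent\textbf{Subspaces of small relative dimension.} Heckel and B\"olcskei \cite{hb} threshold the first coherence and allow $n\le e^{m/(6r)}$; see also \cite{roma}. Soltanolkotabi and Cand\`es \cite[Theorem 1.3]{sc} solve $n$ linear programs and allow $n$ up to about $m(n_1/r)^{cm/r}$. Their constant for large $n_1/r$ is $c=1/(16\pi e^2)<1/370$.

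\smallskip\noindent\textbf{Fixed dimension.} The closest precedent for the exponent $\kappa_2$ is due to Arias-Castro \cite{ac}. He shows that neighbor counts identify outliers around a $d$-dimensional surface in $\mathbb{R}^D$ when the surface carries about $n^{d/D}\log n$ points and the outliers keep a prescribed distance from it. With $d=r-1$ and $D=m-1$, this corresponds to $\kappa_2$. That analysis fixes the dimensions and samples the surface densely. Here the dimensions grow, and $n_1$ may be as small as $r+1$. Nearly dependent tuples are used in \cite{acl,jv}, where the tuples are large enough for noise-free inliers in a subspace to be exactly dependent. Our tuples have at most $r$ points.

\smallskip\noindent\textbf{Ideas used from elsewhere.} The distance to the $\ell$-th nearest neighbor is a classical outlier score \cite{rrs}. A change of regime at variance ratio $2$ is known for sparse Gaussian mixtures \cite{cjj}, and it parallels the change of regime in $\theta_k$. Scores of order $k$ are the functions of low coordinate degree of \cite{hopkins,kunisky}. Our lower bound conditions away rare configurations, as in \cite{dmw}, and bounds a variance from below by averaging out the signal, as in \cite{sw}.

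\subsection{Motivation and summary of contributions}
The high-dimensional guarantees above are either at most quadratic in $n_1$ or lose a large factor in the exponent. They do not identify the limit of coherence methods. This paper makes the following contributions.
\begin{itemize}
\item The critical exponent for scores of order $k$ is shown to be $\theta_k$ (Theorem \ref{th:main}). The exponent $\theta_2$ is attained at essentially the cost of CoP.
\item CoP itself is shown to work without the condition $r^2<m$, and for $n_2$ up to $(mn_1/r)^2$ within a logarithmic factor (Theorem \ref{th:cop}).
\item The $\ell$-th coherence is shown to attain $\kappa_2$ with constants that do not depend on the dimensions, while also tolerating structured outliers (Theorem \ref{th:ell}). The $k$-wise coherence attains $\kappa_k$ (Theorem \ref{th:kwise}).
\item A lower bound is proved for all scores of order $k$, where $k$ may grow logarithmically with $n_1$ (Theorem \ref{th:lower}).
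\end{itemize}

\section{Proposed Method}
\begin{algorithm}
\caption{Coherence ranking of order $k$}
\textbf{Input:} the data $\bD$, the rank $r$, and an order $2\le k\le r$.

\smallskip\textbf{1. Gram matrix:} Form $\bX$ and $\bG$.

\smallskip\textbf{2. Rankings:} Rank the columns separately by $\|\bg_i\|_2$, by the $\ell$-th coherence for each power of two $\ell<n$, and by the $k$-wise coherence.

\smallskip\textbf{3. Candidates:} For each ranking, form the span of its top $r$ columns.

\smallskip\textbf{Output:} A candidate that contains the largest number of columns of $\bX$.
\end{algorithm}

\subsection{Large number of unstructured outliers}
We first explain the two exponents informally. The inner product of two inliers has variance $1/r$, and every other inner product has variance $1/m$. A norm of $\bg_i$ adds $n_1$ informative terms to $n_2$ uninformative ones. For fixed $m/r$, it therefore works until $n_1\approx\sqrt n$.

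The tails carry more information when $m/r>2$. An inlier has about $n_1e^{-rt^2/2}$ coherences above $t$ with other inliers, and an outlier has about $ne^{-mt^2/2}$ in total. Some $t$ makes the first number large and the second small until $n\approx n_1^{m/r}$. Ranking by the $\ell$-th coherence exploits this without having to choose $t$.

\subsection{Subspace identification}\label{sec:ident}
Almost surely, any $r$ inliers span $\calU$. Also, any $r+1$ columns that include an outlier are linearly independent, because an outlier avoids every proper subspace that is independent of it. Thus a candidate other than $\calU$ contains at most $r$ columns, while $\calU$ contains $n_1>r$. Algorithm 1 therefore succeeds whenever the top $r$ columns of one ranking are inliers. It does not need to know $n_1$.

\subsection{Computational complexity}
The Gram matrix costs $O(mn^2)$ arithmetic operations. Repeated linear-time selection finds all the required order statistics of a column in $O(n)$ operations, and each candidate is checked in $O(mnr)$. The total for $k=2$ is $O(mn^2+mnr\log n)$. A fixed order $k>2$ adds $O(n^k)$.

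\section{Theoretical Investigations}
We state the critical exponent first, and then the four non-asymptotic theorems from which it follows. Assumption \ref{as:model} is in force throughout. The proofs are in Sections \ref{sec:main} and \ref{sec:inter}.

\subsection{The critical exponent}
\begin{theorem}\label{th:main}
Fix $k\ge2$ and $0<\epsilon<1$. Consider a sequence of problems with $r\ge k$, $n_1\to\infty$, $m-r\to\infty$, and $m/(m-r)=n_1^{o(1)}$.

(a) If $n\le n_1^{(1-\epsilon)\theta_k}$, then Algorithm 1 returns $\calU$ with probability tending to $1$, and there are scores of order $k$ whose contrast tends to infinity.

(b) If $n\ge n_1^{(1+\epsilon)\theta_k}$, then the supremum of $\mathcal{C}(F)$ over all scores of order $k$ tends to $0$.
\end{theorem}

The conditions on $m-r$ hold whenever $m\to\infty$ and $r/m$ stays away from $1$. If $r\to\infty$, then $\theta_k\sim\max\{2,m/r\}$ for every fixed $k$, so pairs of points already give the best exponent to first order. If $r$ is fixed, each increase of $k$ improves the exponent, up to exhaustive search at $k=r+1$.

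\subsection{Subspace recovery with the original coherence values}
Call $\gamma\in(0,1)$ a \emph{$\delta$-margin} if, with probability at least $1-\delta$, every column $\bb$ of $\bB$ satisfies $\dist^2(\bb,\calU)\ge\gamma$.

\begin{lemma}\label{lm:margin}
The number $\displaystyle\gamma_0=\frac{m-r}{em}\Big(\frac{\delta}{n_2}\Big)^{2/(m-r)}$ is a $\delta$-margin.
\end{lemma}

In particular, $\gamma_0\ge e^{-3}(1-r/m)$ when $n_2\le\delta e^{m-r}$.

\begin{theorem}\label{th:cop}
Let $p\in\{1,2\}$, let $\gamma$ be a $\delta$-margin, and put $L=\log(n/\delta)$. If
\begin{equation}\label{eq:cop}
\frac{p^2}{4}\,\gamma\, n_1>\sqrt{24L\big(n_1+(r/m)^p\,n_2\big)}+4L+1,
\end{equation}
then, with probability at least $1-2\delta$, every inlier has a larger value of $\|\bg_i\|_p$ than every outlier. On this event CoP recovers $\calU$.
\end{theorem}

\begin{remark}
For constant $\gamma$, condition (\ref{eq:cop}) asks for $n_1\gtrsim L$ and $n_2\lesssim(m/r)^pn_1^2/L$. Compared with \cite{cop}, the bound for $p=1$ is quadratic instead of linear in $n_1$, and the bound for $p=2$ is larger by a factor of order $m$. The latter is nearly the limit of this score. The mean gap of $\|\bg_1\|_2^2$ is at most $n_1/r$, and its variance is at least $(n_2-1)/(2m^2)$. Its contrast thus vanishes when $n_2\gg(mn_1/r)^2$.
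\end{remark}

\subsection{Subspace recovery beyond a quadratic number of outliers}
By \emph{structured outliers} we mean additional unit vectors at squared distance at least $\gamma$ from $\calU$ that are independent of $\bA$ and $\bB$ given $\calU$. They may be clustered, repeated, or linearly dependent.

\begin{theorem}\label{th:ell}
Let $r\ge2$ and let $\gamma$ be a $\delta$-margin. Let $h\ge\log(n_1/\delta)$ be an integer with $\ell=4h\le n_1/10$, and put
\[
Q=\frac{n_1/\ell}{6\sqrt{\log(n_1/\ell)}}.
\]
If
\begin{equation}\label{eq:ell}
Q^{\gamma/(1-\gamma)}\ge20\qquad\text{and}\qquad n_2\le\frac he\Big(\frac Qe\Big)^{\kappa_2},
\end{equation}
then, with probability at least $1-5\delta$, every inlier has a larger $\ell$-th coherence than every outlier. This remains true if up to $h$ structured outliers are added to the data.
\end{theorem}

For $m=4r$ and $n_1=2r$, the choice $\delta=1/n_1$ and $h\asymp\log r$ gives the bound $n_2\asymp r^4/\log^5r$ quoted in the abstract. For constant $\gamma$, one may instead take $h$ to be a small multiple of $n_1$. This allows on the order of $n_1$ structured outliers, while \cite[Theorem 6]{cop} allows $O(n_1/\sqrt r)$ clustered outliers.

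If $n_1$ is very large compared with $r$, then some of the $n_1^{\kappa_2}$ outliers come close to $\calU$, and the margin is lost. The next theorem needs no margin.

\begin{theorem}\label{th:kwise}
For each $k\ge2$ there is a constant $C_k$ with the following property. If $r\ge k$ and
\[
n\le\big(\delta^2n_1/C_k^{\,r}\big)^{\kappa_k},
\]
then, with probability at least $1-2\delta$, the $r$ columns of largest $k$-wise coherence are inliers.
\end{theorem}

\subsection{The limit of all scores of a given order}
Let $\E_0$ denote expectation when all $n$ columns are independent and uniform on $\mathbb{S}^{m-1}$.

\begin{theorem}\label{th:lower}
Let $2\le k\le\min\{r,\frac12\log n_1\}$ and $1/n_1\le\delta\le1/8$. If
\begin{equation}\label{eq:lower}
n\ge\left[\frac{n_1}{\delta}\,e^{5k}\Big(\frac{\log n_1}{k}\Big)^{k/2}\right]^{\theta_k},
\end{equation}
then every score $F$ of order $k$ satisfies
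\[
|\E_\inl F-\E_0F|+|\E_\out F-\E_0F|\le5\sqrt\delta\,(\sd_\inl F+\sd_\out F).
\]
In particular, $\mathcal{C}(F)\le5\sqrt\delta$.
\end{theorem}

\begin{remark}
The comparison with $\E_0$ shows that these scores also fail, in the same sense, to detect that a subspace is present. For $k=2$, the upper and lower bounds on $n_1$ differ only by logarithms. For example, fix $\delta\le1/8$ and suppose $m\ge2r$ and $n_2\le\delta e^{m-r}$. Then Theorem \ref{th:ell} applies when $n_1\gtrsim n^{1/\theta_2}\log^{3/2}n_1$, and Theorem \ref{th:lower} applies when $n_1\lesssim n^{1/\theta_2}/\log n_1$.
\end{remark}

\begin{remark}
Theorem \ref{th:lower} uses no complexity assumption, but it concerns only the means and variances of a class of statistics. It does not prove hardness for all polynomial-time algorithms. Low-degree polynomials can mispredict the difficulty of subspace recovery \cite{jv}. The class used here is larger, and it contains counts of nearly dependent $k$-tuples. We do not treat noisy inliers or determine the exponent for bounded codimension, for which see \cite{dpcp}.
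\end{remark}

\section{Proofs of the Main Results}\label{sec:main}
Let $\bu$ be uniform on $\mathbb{S}^{d-1}$, and let $\calV$ be a fixed subspace of dimension $j$, with $1\le j<d$. The Gaussian representation of $\bu$ gives
\begin{equation}\label{eq:dec}
\bu=\sqrt{1-Y}\,\bv+\sqrt Y\,\bv',\qquad Y\sim\Bet\Big(\frac{d-j}2,\frac j2\Big),
\end{equation}
where $\bv$ and $\bv'$ are uniform on the unit spheres of $\calV$ and $\calV^\perp$, and $Y,\bv,\bv'$ are independent. By \cite[Lemma 2.2]{dg},
\begin{equation}\label{eq:dg}
\Prob\big[Y\le\beta(d-j)/d\big]\le(e\beta)^{(d-j)/2}
\end{equation}
for $0<\beta<1$, and the bound is trivial for $\beta\ge1$.

We also use Bernstein's inequality \cite[Theorem 2.10]{blm}. Suppose the $\xi_j$ are independent and $\sum_j\E|\xi_j|^t\le\frac{t!}2vc^{t-2}$ for all integers $t\ge2$. Then $\sum_j(\xi_j-\E\xi_j)$ exceeds $\sqrt{2vL}+cL$ with probability at most $e^{-L}$, and so does its negative.

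\medskip\noindent\textbf{Proof of Lemma \ref{lm:margin}}\\
Apply (\ref{eq:dg}) with $\calV=\calU$ and $\beta=e^{-1}(\delta/n_2)^{2/(m-r)}$, and sum over the $n_2$ outliers. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{th:cop}}\\
Let $Z_d=\sqrt d\,|\bu(1)|$, with $\bu$ uniform on $\mathbb{S}^{d-1}$, and let $\nu_d=\E Z_d^p\le1$. We have
\[
\E Z_d^{2t}=\frac{d^t(2t-1)!!}{d(d+2)\cdots(d+2t-2)}\le(2t-1)!!.
\]
Hence, for both values of $p$ and all $t\ge2$,
\begin{equation}\label{eq:mom}
\E Z_d^{pt}\le(2t-1)!!\le\frac{t!}{2}\cdot3\cdot2^{t-2}.
\end{equation}
H\"older's inequality $1=\E Z_d^2\le(\E Z_d)^{2/3}(\E Z_d^4)^{1/3}$ gives $\E Z_d\ge3^{-1/2}$. Thus $\nu_d\ge p/2$.

Condition on $I$, $\calU$, and $\bx_i$. Then $r^{p/2}\|\bg_i\|_p^p$ is a sum of independent terms. A term coming from an inlier is distributed as $\|\bP\bx_i\|_2^pZ_r^p$, and a term coming from an outlier as $(r/m)^{p/2}Z_m^p$. If $\bx_i$ is an inlier, the conditional mean is
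\[
(n_1-1)\nu_r+n_2(r/m)^{p/2}\nu_m.
\]
If $\bx_i$ is an outlier with $\|\bP\bx_i\|_2^2\le1-\gamma$, it is at most
\[
n_1(1-p\gamma/2)\nu_r+n_2(r/m)^{p/2}\nu_m.
\]
These two numbers differ by at least $p^2\gamma n_1/4-1$.

By (\ref{eq:mom}), Bernstein's inequality applies with $c=2$ and $v=3(n_1+(r/m)^pn_2)$. Use its lower tail for each inlier and its upper tail for each outlier. With probability at least $1-\delta$, none of these $n$ deviations exceeds $\sqrt{2vL}+2L$. By (\ref{eq:cop}), twice this amount is less than the gap. The margin fails with probability at most $\delta$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{th:ell}}\\
For $d\ge2$, let $\phi_d(y)=\Prob[1-\bu(1)^2\le y]$, with $\bu$ uniform on $\mathbb{S}^{d-1}$. The following estimates have constants that do not depend on $d$.

\begin{lemma}\label{lm:cap}
The ratio $\phi_d(y)/y^{(d-1)/2}$ is nondecreasing on $(0,1]$, and on this interval
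\[
\phi_d(y)\le y^{(d-1)/2}\le\phi_d(y)\sqrt{2\pi\log\big(e/\phi_d(y)\big)}.
\]
\end{lemma}

Write $\kappa=\kappa_2$, $R=n_1/\ell\ge10$, and $q=2\ell/(n_1-1)$. Since $n_1\ge40$, we have $2/R\le q\le2.06/R$. Choose $y$ with $\phi_r(y)=q$, and put $q'=\phi_m(y)$. Lemma \ref{lm:cap} and (\ref{eq:ell}) give
\begin{equation}\label{eq:y}
y^{(r-1)/2}\le\frac{2.06}{R}\sqrt{2\pi\log\frac{eR}{2}}\le\frac1Q,
\qquad n_2q'\le n_2Q^{-\kappa}\le he^{-1-\kappa}.
\end{equation}
Call two columns \emph{neighbors} if $|\bx_i^T\bx_j|\ge\sqrt{1-y}$. It suffices to show that each inlier has at least $\ell$ neighbors and each outlier has fewer.

\emph{Inliers.} The number of inlier neighbors of an inlier is binomial with mean $2\ell$. By Chernoff's bound, it is below $\ell$ with probability at most $e^{-h}$. The sum over all inliers is at most $n_1e^{-h}\le\delta$.

\emph{Neighbors of an outlier in $\bB$.} An outlier of either kind has $h$ or more neighbors in $\bB$ with probability at most $(en_2q'/h)^h\le e^{-\kappa h}$. Since $1\le Q\le R$, the number of outliers is at most $n_2+h\le(2hQ)^\kappa\le n_1^\kappa$. The sum over all outliers is at most $(n_1e^{-h})^\kappa\le\delta$.

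\emph{Neighbors of an outlier in $\bA$.} Given $\calU$ and an outlier $\bb$, the inliers are neighbors of $\bb$ independently, each with probability
\[
q(\bb)=\phi_r\Big(1-\frac{1-y}{\|\bP\bb\|_2^2}\Big),
\]
read as zero if $\|\bP\bb\|_2^2\le1-y$. Suppose $\|\bP\bb\|_2^2\le1-\gamma$. By Bernoulli's inequality, the argument of $\phi_r$ is at most $y^{1/(1-\gamma)}$. The monotonicity in Lemma \ref{lm:cap} and (\ref{eq:y}) then give
\[
q(\bb)\le q\,Q^{-\gamma/(1-\gamma)}\le q/20,\qquad n_1q(\bb)\le0.412h\le\mu:=2he^{-3/2}.
\]
The conditional probability that $\bb$ has $2h$ or more inlier neighbors is therefore at most
\[
\frac{(n_1q(\bb))^{2h}}{(2h)!}\le\frac{n_1q(\bb)}{\mu}\Big(\frac{e\mu}{2h}\Big)^{2h}=\frac{n_1q(\bb)}{\mu}\,e^{-h}.
\]
The sum over the structured outliers is at most $he^{-h}\le\delta$. For a column of $\bB$ we have $\E q(\bb)=q'$. Hence the probability that some column of $\bB$ respects the margin and has $2h$ inlier neighbors is at most $n_1e^{-h}\,n_2q'/\mu\le\delta$.

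Together with the margin, the failure probabilities add up to at most $5\delta$. Outside these events, an outlier has at most $h-1$ neighbors in $\bB$, at most $2h-1$ in $\bA$, and at most $h$ structured neighbors. The total is less than $\ell$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{th:kwise}}\\
We use the following lemma, in which $I$ is fixed.

\begin{lemma}\label{lm:sets}
For each $k\ge2$ there is $c_k\ge1$ with the following property. Let $r\ge k$, $a=(r-k+1)/2$, and $0<y\le1$. Put $q=(c_ky)^a$, $q'=q^{\kappa_k}$, and $\omega=c_k^{\,r}$. For a $k$-set $S$, let $E_S$ be the event $d_S\le y$.

(i) If $j\in S\cap I$, then the probability of $E_S$, given $\calU$ and all columns except $\bx_j$, is at most $q$.

(ii) If $j\in S\setminus I$, the same conditional probability is at most $q'$.

(iii) If $S\subset I$, then $\Prob[E_S]\ge q/\omega$.
\end{lemma}

Take $C_k=4kc_k$ and $M=4r^2k^2\omega/\delta\le C_k^{\,r}/\delta$. The hypothesis gives $n\le(\delta n_1/M)^{\kappa_k}$, and in particular $M\le n_1$. Choose $y$ so that $q=(M/n_1)^k$. By (ii), the probability that $E_S$ holds for some $k$-set containing an outlier is at most
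\[
n^kq'=\big(n(M/n_1)^{\kappa_k}\big)^k\le\delta.
\]

Take $r$ disjoint groups of $g=\lfloor n_1/r\rfloor\ge n_1/(2r)\ge k$ inliers. Each group has $N=\binom gk\ge(n_1/(2rk))^k$ subsets of size $k$. Let $Z$ count those for which $E_S$ holds, so that $\E Z\ge Nq/\omega$. Disjoint subsets give independent events. Each subset $S$ meets at most $k^2N/g$ others, and $\Prob[E_S\cap E_{S'}]\le q\,\Prob[E_S]$ for $S'\ne S$, by (i). Thus $\Var Z\le(1+k^2Nq/g)\,\E Z$. Chebyshev's inequality gives
\[
\Prob[Z=0]\le\frac{\omega}{Nq}+\frac{k^2\omega}{g}\le\omega\Big(\frac{2rk}{M}\Big)^k+\frac{2rk^2\omega}{M}\le\frac\delta r.
\]
So, with probability at least $1-2\delta$, each of the $r$ groups contains an inlier with $k$-wise coherence at least $1-y$, and no outlier reaches this value. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{th:lower}}\\
Once $\calU$ is averaged out, a small set of inliers has a density, which is controlled by its Gram determinant.

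\begin{lemma}\label{lm:density}
Fix $I$, and let $S\subset I$ with $2\le|S|\le k\le r$. Put $W_S=\det(\bX_S^T\bX_S)^{-(r-k+1)/2}\ge1$. Then $\bX_S$ has a density $\Lambda_S$ with respect to the product of the uniform probability measures on $\mathbb{S}^{m-1}$. Moreover, for $0<\eta<1$,
\[
\Lambda_S\le W_S^{\kappa_k-1},\qquad \E W_S^{1-\eta}\le\eta^{-k(|S|-1)/2}.
\]
\end{lemma}

All integrals and $L^2$-norms below refer to these product measures. Write $\theta=\theta_k$ and $s(S)=|S\setminus\{1\}|$, and set
\[
\eta=\frac{k}{\log n_1}\le\frac12,\qquad K=\eta^{-k/2}\le\sqrt{n_1},\qquad M=\frac{n_1K}{\delta}\le n_1^{5/2},\qquad\alpha=\frac{n_1}{n-1}.
\]
Then $M^{\eta/(1-\eta)}\le e^{5k}$, and (\ref{eq:lower}) reads $n\ge(e^{5k}M)^\theta$. In particular, $k\alpha\le1/10$. In Steps 1--3, $\Prob$ stands for either $\Prob_\inl$ or $\Prob_\out$. In both cases, $\Prob[S\subset I]\le\alpha^{s(S)}$.

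\emph{Step 1: Conditioning.} Let $\calE$ be the event that $W_S^{1-\eta}\le M^{s(S)}$ for all $S\subset I$ with $2\le|S|\le k$. At most $2n_1^s/s!$ subsets of $I$ have $s(S)=s$, and $|S|-1\le s(S)$. Markov's inequality and Lemma \ref{lm:density} give
\[
\Prob[\calE^c\mid I]\le2\sum_{s\ge1}\frac{(n_1K/M)^s}{s!}=2(e^\delta-1)\le4\delta\le\frac12.
\]
Let $\Prob'=\Prob[\,\cdot\mid\calE]$. By symmetry among the indices $2,\dots,n$, the probability $\Prob[\calE\mid I]$ is the same for all possible $I$. Hence $I$ has the same law under $\Prob'$ as under $\Prob$. Given $I$, the outliers remain independent, uniform, and independent of the inliers.

For $S\subset I$ with $1\le|S|\le k$, let $f_S$ be the density of $\bX_S$ under $\Prob'$ given $I$. By the same symmetry, it does not depend on the choice of $I\supset S$. Since $\calE$ is invariant under rotations, $f_S=1$ when $|S|=1$. Sets with $\Prob[S\subset I]=0$ are omitted from the sums involving $f_S$.

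\emph{Step 2: The size of the densities.} Let $2\le|S|\le k$ and $s=s(S)$. Then $f_S\le2\Lambda_S\mathbf{1}\{W_S^{1-\eta}\le M^s\}$. Taking expectations under the unconditioned law of the inliers, we get
\[
\|f_S\|^2\le4\,\E\big[W_S^{\theta-1}\mathbf{1}\{W_S^{1-\eta}\le M^s\}\big]
\le4M^{s(\theta-2+\eta)/(1-\eta)}\,\E W_S^{1-\eta}
\le4\big(KM^{\theta-2}e^{5k(\theta-1)}\big)^s.
\]
The last step uses $(\theta-2+\eta)/(1-\eta)=\theta-2+(\theta-1)\eta/(1-\eta)$. Since $n_1^2K\le\delta^2M^2$,
\[
z:=(n-1)\alpha^2KM^{\theta-2}e^{5k(\theta-1)}\le2\delta^2e^{-5k}.
\]
At most $2(n-1)^s/s!$ sets have $s(S)=s$. Therefore
\[
\Delta^2:=\sum_{2\le|S|\le k}\Prob[S\subset I]^2\,\|f_S\|^2\le8(e^z-1)\le32\delta^2e^{-5k},
\]
and so $2^{k/2}\Delta\le\delta/10$.

\emph{Step 3: The mean of a score.} The Hoeffding decomposition under $\E_0$ is
\[
F=\E_0F+\sum_{1\le|S|\le k}F_S(\bX_S).
\]
Each $F_S$ is bounded and integrates to zero in each of its arguments. The components are orthogonal, so the variance of $F$ under $\E_0$ is $\sigma^2=\sum_S\|F_S\|^2$. Given $I$, a component whose index set contains an outlier has mean zero under $\Prob'$. So does a component with $|S|=1$. By the Cauchy--Schwarz inequality,
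\begin{equation}\label{eq:mean}
|\E'F-\E_0F|=\Big|\sum_{2\le|S|\le k}\Prob[S\subset I]\int F_Sf_S\Big|\le\Delta\sigma.
\end{equation}

\emph{Step 4: The variance of a score.} In this step we work under $\Prob'_\out$. Let $\bz_1,\dots,\bz_n$ be independent uniform points of $\mathbb{S}^{m-1}$, independent of $I$ and the inliers. Realize the outliers as $\bx_i=\bz_i$ for $i\notin I$, and let $H=\E'[F\mid\bz_1,\dots,\bz_n]$.

For $R\subset S$, let $F_{S,R}$ be the result of integrating the arguments of $F_S$ indexed by $R$ against $f_R$, with $F_{S,\emptyset}=F_S$. This function integrates to zero in each remaining argument. It vanishes if $|R|=1$, and $\|F_{S,R}\|\le\|F_S\|\,\|f_R\|$. We have
\[
H=\E_0F+\sum_S\sum_{R\subset S}\Prob[S\cap I=R]\,F_{S,R}\big((\bz_i)_{i\in S\setminus R}\big).
\]
The Hoeffding component of $H$ at a nonempty set $J$ is thus $\Prob[J\cap I=\emptyset]\,F_J+H'_J$, where
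\[
H'_J=\sum_{S\supset J,\ |S\setminus J|\ge2}\Prob[S\cap I=S\setminus J]\,F_{S,S\setminus J}.
\]
By Cauchy--Schwarz, $\|H'_J\|^2\le\Delta^2\sum_{S\supset J}\|F_S\|^2$. Summing over $J$ gives $\sum_J\|H'_J\|^2\le2^k\Delta^2\sigma^2$. Also, $\Prob[J\cap I=\emptyset]\ge1-k\alpha$ for $|J|\le k$. Conditional expectation does not increase variance, so the triangle inequality gives
\begin{equation}\label{eq:var}
\sd'_\out F\ge\sd H\ge\big(1-k\alpha-2^{k/2}\Delta\big)\sigma\ge\sigma/2.
\end{equation}

\emph{Step 5: Removing the conditioning.} For either law, $\sd'F\le\sqrt2\,\sd F$, and
\[
|\E'F-\E F|=\frac{|\E[(F-\E F)\mathbf{1}_{\calE^c}]|}{\Prob[\calE]}\le4\sqrt\delta\,\sd F.
\]
By (\ref{eq:var}), $\sigma\le3\sd_\out F$. Combining these bounds with (\ref{eq:mean}) and $\Delta\le\delta/20$ yields
\[
|\E F-\E_0F|\le4\sqrt\delta\,\sd F+\tfrac{3}{20}\,\delta\,\sd_\out F.
\]
Adding this inequality for the two laws proves the theorem. \qed

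\medskip\noindent\textbf{Proof of Theorem \ref{th:main}}\\
Part (b) follows from Theorem \ref{th:lower} with $\delta=n_1^{-\epsilon/2}$, since $e^{5k}((\log n_1)/k)^{k/2}=n_1^{o(1)}$. This argument also covers growing orders $k\le r$ with $k=o(\log n_1)$.

For part (a), every subsequence has a further subsequence that falls under one of the following three cases. It is enough to treat each case.

\emph{Case 1: $m<2r$.} Then $r\to\infty$ and $\theta_k\to2$, so eventually $n\le n_1^{2-\epsilon}$. With $\delta=1/n_1$, we have $L\le3\log n_1$ and
\[
\gamma_0\ge\frac{m-r}{em}\,n_1^{-6/(m-r)}=n_1^{-o(1)}.
\]
Thus Theorem \ref{th:cop} applies with $p=2$.

\emph{Case 2: $m\ge2r$ and $r=o(\log n_1)$.} Here $\theta_k=\kappa_k$ and $C_k^{\,r}=n_1^{o(1)}$. Theorem \ref{th:kwise} applies with $\delta=n_1^{-\epsilon/4}$.

\emph{Case 3: $m\ge2r$ and $r\ge c\log n_1$ for some $c>0$.} Now $\theta_k=\kappa_k\sim\kappa_2$, so eventually $n\le n_1^{(1-\epsilon/2)\kappa_2}$. Take $\delta=1/n_1$, and let $h$ be a power of two in $[2\log n_1,4\log n_1]$. Since $\log(n_2/\delta)\le2\kappa_2\log n_1$,
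\[
\gamma_0\ge\frac1{2e}\exp\Big(-\frac{8\log n_1}{r-1}\Big),
\]
which is bounded away from zero. As $Q=n_1^{1-o(1)}$, Theorem \ref{th:ell} applies.

By Section \ref{sec:ident}, Algorithm 1 succeeds with probability tending to $1$ in each case. It remains to exhibit scores with diverging contrast.

In Case 1, take $F=\|\bg_1\|_2^2$. Its mean gap is $(n_1-1)(m-r)/(rm)$. Given $\calU$ and $\bx_1$, its variance is at most $3n/r^2$ under either law. Its conditional mean is constant under $\Prob_\inl$. Under $\Prob_\out$, the conditional mean is a constant plus $(n_1/r)\|\bP\bx_1\|_2^2$, and $\Var\|\bP\bx_1\|_2^2\le2(m-r)/m^2$ by (\ref{eq:dec}). Hence
\[
\frac1{\mathcal{C}(F)}=O\Big(\frac{m\sqrt n}{(m-r)n_1}+\frac1{\sqrt{m-r}}\Big)\to0.
\]

Let $j=k$ in Case 2 and $j=2$ in Case 3. Put $\lambda=n_1^{\epsilon/4}$ and $q=\lambda/n_1^{j-1}$. In Case 2, take the $y$, $q'$, and $\omega$ that correspond to $q$ in Lemma \ref{lm:sets}. In Case 3, choose $y$ with $\phi_r(y)=q$. Statements (i)--(iii) of that lemma then hold for pairs with $q'=\phi_m(y)$ and $\omega=1$, by the definition of $\phi_d$. In both cases, using Lemma \ref{lm:cap} in Case 3, we have $\omega=n_1^{o(1)}$ and $q'\le(q\,n_1^{o(1)})^{\kappa_j}$. Since $n\le n_1^{(1-\epsilon/2)\kappa_j}$, it follows that $n^{j-1}q'\le1$ eventually.

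Let $F$ count the $j$-sets $S\ni1$ for which $E_S$ holds. Its law given $I$ depends only on whether $1\in I$, so we may fix $I$. Write $F=F_1+F_2$, where $F_1$ counts the sets contained in $I$. By (ii), $\E F_2\le1$. For two different sets $S,S'$, apply (ii) if $S'\setminus S$ contains an outlier, and apply (i) otherwise. This gives, under both laws,
\[
\E F_2^2\le\big(1+n^{j-1}q'+(n_1+j)^{j-1}q\big)\E F_2=O(\lambda).
\]
Under $\Prob_\out$ we have $F_1=0$. Under $\Prob_\inl$ we have $\binom{n_1-1}{j-1}q/\omega\le\E F_1\le\lambda$. Two subsets of $I$ that meet only in the index $1$ give independent events, by rotation invariance. Applying (i) to the other pairs gives
\[
\Var F_1\le(1+jn_1^{j-2}q)\,\E F_1=O(\lambda).
\]
The mean gap of $F$ is thus at least of order $\lambda/\omega$, and both standard deviations are $O(\sqrt\lambda)$. Hence $\mathcal{C}(F)\gtrsim\sqrt\lambda/\omega\to\infty$. \qed

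\section{Proofs of Intermediate Results}\label{sec:inter}
We use two facts about the beta distribution. First, $\Bet(a,b)$ decreases stochastically as $b$ increases, because the ratio of the two densities is monotone. Second, log-convexity gives $\Gamma(a+1)^2\le\Gamma(a+\frac12)\Gamma(a+\frac32)$, that is,
\begin{equation}\label{eq:beta}
a\,\mathrm{B}(a,\tfrac12)\le\sqrt{\pi(a+\tfrac12)}.
\end{equation}

\medskip\noindent\textbf{Proof of Lemma \ref{lm:cap}}\\
Put $a=(d-1)/2\ge1/2$. By (\ref{eq:dec}),
\[
\frac{\phi_d(y)}{y^a}=\frac1{\mathrm{B}(a,\frac12)}\int_0^1t^{a-1}(1-yt)^{-1/2}\,dt.
\]
This is nondecreasing in $y$ and equals $1$ at $y=1$, which also proves the first inequality.

Write $y^a=e^{-w}$ and substitute $yt=e^{-x/a}$. Using $1-e^{-x/a}\le x/a$, then (\ref{eq:beta}), and then Jensen's inequality, we obtain
\[
\phi_d(y)=\int_w^\infty\frac{e^{-x}(1-e^{-x/a})^{-1/2}}{a\,\mathrm{B}(a,\frac12)}\,dx
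\ge\int_w^\infty\frac{e^{-x}}{\sqrt{2\pi x}}\,dx
\ge\frac{e^{-w}}{\sqrt{2\pi(1+w)}}.
\]
The first inequality gives $1+w\le\log(e/\phi_d(y))$, and the second follows. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{lm:sets}}\\
Let $\calV$ be the span of the columns in $S\setminus\{j\}$. On $E_S$ we have $\dist^2(\bx_j,\calV)\le y$. If $\bx_j$ is an inlier, replace $\calV$ by $\bP\calV\subset\calU$, which does not increase the distance. Enlarge the subspace to dimension $k-1$ if necessary. Apply (\ref{eq:dg}) with $d=r$ for an inlier and $d=m$ for an outlier. Since $d/(d-k+1)\le k$, the probability is at most $(eky)^{(d-k+1)/2}$. This proves (i) and (ii) for any $c_k\ge ek$.

For (iii), label the points $\bx_1,\dots,\bx_k$ and let $\calV=\spn\{\bx_1,\dots,\bx_{k-1}\}$. Decompose $\bx_k$ inside $\calU$ as in (\ref{eq:dec}), so that $Y\sim\Bet(a,(k-1)/2)$. Write $\bv=\sum_{i<k}t_i\bx_i$. Then $t_i=\bw_i^T\bv$, where the $\bw_i$ form the dual basis of $\calV$. Because $\bw_i^T\bx_i=1$, we have $\|\bw_i\|_2\ge1$.

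Choose $\tau\in(0,1)$, depending only on $k$, so that a coordinate of a uniform point of $\mathbb{S}^{k-2}$ has modulus below $\tau$ with probability at most $1/(2k)$. Then, with probability at least $1/2$, all $|t_i|\ge\tau$. This event is independent of $Y$. Suppose it holds and $Y\le\tau^2y/2$. The squared distance from $\bx_k$ to $\calV$ is $Y\le y$. For $i<k$, solving (\ref{eq:dec}) for $\bx_i$ shows that its squared distance to the span of the other points is at most $Y/((1-Y)t_i^2)\le y$. Thus $E_S$ holds. By stochastic monotonicity and (\ref{eq:beta}),
\[
\Prob[E_S]\ge\frac12\,\Prob\big[\Bet(a,\tfrac12)\le\tau^2y/2\big]\ge\frac{(\tau^2y/2)^a}{2\sqrt{\pi(a+\frac12)}}\ge\Big(\frac{\tau^2y}{32}\Big)^a,
\]
where the last step uses $a\ge1/2$. With $c_k=\max\{ek,32/\tau^2\}$, this is at least $q/c_k^{2a}\ge q/\omega$. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{lm:density}}\\
Label the points $\bx_1,\dots,\bx_{|S|}$. For $1\le j<|S|$, let $\calV_j$ be the span of the first $j$ points, and let $Y_j=\dist^2(\bx_{j+1},\calV_j)$. Then $\det(\bX_S^T\bX_S)=\prod_jY_j\le1$.

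The point $\bx_1$ is uniform on $\mathbb{S}^{m-1}$. Given $\bx_1,\dots,\bx_j$, rotation invariance shows that $\calU\cap\calV_j^\perp$ is a uniform $(r-j)$-dimensional subspace of $\calV_j^\perp$. Hence $\bx_{j+1}$ has the form (\ref{eq:dec}), with $\bv$ and $\bv'$ uniform on the unit spheres of $\calV_j$ and $\calV_j^\perp\subset\mathbb{R}^m$, and with an independent $Y_j\sim\Bet((r-j)/2,j/2)$. A uniform point of $\mathbb{S}^{m-1}$ has the same description with $m$ in place of $r$. The conditional density of $\bx_{j+1}$ is therefore the ratio of two beta densities,
\[
\frac{\mathrm{B}((m-j)/2,\,j/2)}{\mathrm{B}((r-j)/2,\,j/2)}\;Y_j^{-(m-r)/2}\le Y_j^{-(m-r)/2}.
\]
Multiplying over $j$ gives $\Lambda_S\le\det(\bX_S^T\bX_S)^{-(m-r)/2}=W_S^{\kappa_k-1}$.

The same description shows that the $Y_j$ are independent. Put $a_j=(r-j)/2$, $b_j=\lceil j/2\rceil\le k/2$, and $t=(1-\eta)(r-k+1)/2\le(1-\eta)a_j$. By stochastic monotonicity,
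\[
\E Y_j^{-t}\le\frac{\mathrm{B}(a_j-t,\,b_j)}{\mathrm{B}(a_j,\,b_j)}=\prod_{i=0}^{b_j-1}\frac{a_j+i}{a_j+i-t}\le\eta^{-k/2}.
\]
Since $W_S^{1-\eta}=\prod_jY_j^{-t}$, the moment bound follows. \qed

\end{document}
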